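# Perturbing k Adaptively Chosen Layers Takes the (k+1)-th Root of the Sample Complexity of Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise sharpness-aware minimization (SAM) saves computation by perturbing only $k$ layers at a time. This paper determines how much generalization that weaker form of flatness guarantees in ReLU networks of any depth and width. Let $\Lambda$ be the product of the spectral norms divided by the margin, so that classical margin bounds need about $\Lambda^2$ samples. We prove that flatness in every set of $k$ layers reduces this to $\Lambda^{(2+o(1))/(k+1)}$, provided that the depth, the stable ranks and the inverse radius are $\Lambda^{o(1)}$. The exponent is optimal for every $k$. A single layer thus gives a square root, and $\log\Lambda$ layers reduce the dependence on $\Lambda$ to logarithmic factors. If the whole distribution is flat, the optimal learner has exponent $2/(2k+1)$. The gain requires adaptivity: when the layers are chosen without seeing the current example, the exponent remains 2.

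## 1 Introduction

SAM [9] trains a network to keep its loss small under worst-case weight perturbations. Robustness of this kind has a precise statistical value. Margin bounds for deep networks scale with the squared product of the spectral norms [5, 20], which is typically exponential in the depth. That product disappears when the predictions survive simultaneous perturbations of all layers [24].

Perturbing all layers doubles the cost of a training step, so cheaper variants perturb only part of the model. Lee [15] perturbs the $k$ layers with the largest gradient norms. In those experiments a handful of layers flatten the whole model and match the accuracy of SAM. The accompanying theory concerns convergence and holds for every choice of layers. It therefore does not say how many layers generalization needs, or whether their selection matters.

In this paper, we answer both questions for the robust objective whose linearization is that top-$k$ penalty. First, flatness in $k$ layers at a time implies flatness of the whole model, at a radius proportional to $\Lambda^{-1/(k+1)}$ (Theorem 1). Second, it takes the $(k+1)$-th root of the norm product in the sample complexity, with no dependence on the width (Theorem 2). Third, both exponents are optimal (Theorem 3). Fourth, fixed, random and delayed layer selection do not obtain any root (Theorem 4).

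The mechanism is a forward pass with $k$ corrections. In a spectrally normalized network, the signal of an example shrinks from $1$ to no less than $1/\Lambda$. One perturbed layer can cancel all errors accumulated so far, as long as they are small relative to the current signal. Correcting whenever the signal has shrunk by $\Lambda^{1/(k+1)}$ divides the network into $k+1$ segments, each of which needs only that relative precision. The corrections fall on different layers for different examples.

## 2 Related Work

Mi et al. masked the SAM perturbation using Fisher information [17], and Mueller et al. restricted it to normalization layers [18]. Lee selected layers by gradient norm [15]. Cheng et al. treated the selection as a bandit problem [6], and Huang et al. allocated the radius across blocks [13]. These methods motivate the problem, but they do not determine its sample complexity.

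Neyshabur et al. [19] and Golowich et al. [12] bounded the capacity by products of Frobenius norms. Bartlett et al. [5] and Neyshabur et al. [20] used spectral norms. Magen and Shamir [16] and a recent preprint [25] obtained size-independent bounds from both norms, and Ledent et al. used Schatten norms [14]. These bounds make no use of flatness.

The closest work is the all-layer margin of Wei and Ma [24]. They simulate a nearby network by perturbing every layer. They stress that simultaneous perturbation is crucial to their guarantee, in contrast to single-layer margins [7]. Tsai et al. analyzed perturbations of a prescribed set of layers [22]. Evans and Tanner showed that more layers cannot increase the smallest successful perturbation [8]. To our knowledge, the range between the output margin and the all-layer margin has not been characterized before.

Our proofs borrow the simulation idea of [24], the peeling argument of [12, 19], and low-rank truncation as in [4, 16]. The description of a trajectory by its leading coordinates is modeled on determining modes [10]. The lower bound uses repetition with signal restoration, as in fault-tolerant computation [23].

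## 3 Layer-Wise Flatness and Generalization

### 3.1 Problem Setting

A network $W=(W_1,\dots,W_L)$ computes
$$h_0=x,\qquad h_l=\sigma_l(W_lh_{l-1}),\qquad f_W(x)=h_L\in\mathbb R .$$
Here $\sigma_l$ is the ReLU $\sigma$ for $l<L$ and the identity for $l=L$. We write $\|\cdot\|$ for Euclidean and spectral norms. The letter $C$ denotes absolute constants, whose value may change.

**Assumption 1.** *(Bounded data): The $n$ training examples are i.i.d., with $\|x\|\le1$ and $y\in\{\pm1\}$.*

**Assumption 2.** *(Normalized weights): $W$ lies in the class $\mathcal W(L,r)$ of networks of arbitrary hidden widths with $\|W_l\|\le1$ and $\|W_l\|_F\le r$ for all $l$, where $r\ge1$.*

We fix a margin $1/\Lambda$ with $\Lambda\ge2$ and a radius $\rho\in(0,1]$, and set
$$Q=2rL/\rho .$$
By homogeneity, any network can be put in this form. The parameter $\Lambda$ is then the input bound times the product of the original spectral norms, divided by the original margin. The radius is relative to the spectral norms, and $r^2$ bounds the stable ranks.

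### 3.2 Layer-Wise Flatness

The admissible perturbations are
$$\mathcal E_k=\Big\{E=(E_1,\dots,E_L):\ \text{at most $k$ of the $E_l$ are nonzero},\ \ \sum_l\|E_l\|_F^2\le\rho^2\Big\}.$$
For a differentiable loss $\mathcal L$ and $k\le L$,
$$\max_{E\in\mathcal E_k}\langle\nabla\mathcal L,E\rangle=\rho\max_{|S|=k}\|\nabla_S\mathcal L\| ,$$
where $\nabla_S$ is the gradient with respect to the layers in $S$. The right-hand side is the gradient norm penalty of [15] on the $k$ layers of largest gradient norm. Thus $\mathcal E_k$ plays the same role for layer-wise SAM as the Euclidean ball does for SAM.

An example $(x,y)$ is **$k$-flat** for $W$ if
$$y\,f_{W+E}(x)\ge1/\Lambda\qquad\text{for all }E\in\mathcal E_k .$$
Let $\widehat R_k(W)$ be the fraction of training examples that are not $k$-flat.

An input $x$ is **$j$-stable** for $W$ if either $j=0$, or $f_{W+E}(x)\ne0$ for all $E\in\mathcal E_j$. Since $\mathcal E_j$ is connected, these perturbations then leave the sign of the output unchanged. The input of a $k$-flat example is $k$-stable. Define
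$$\operatorname{err}_j(W)=\Pr\big[\,yf_W(x)\le0\ \text{ and $x$ is $j$-stable for $W$}\,\big].$$
So $\operatorname{err}_0$ is the ordinary test error. For $j\ge1$, $\operatorname{err}_j$ is the error of the classifier that abstains on unstable inputs.

### 3.3 Generalization Analysis

We begin with a deterministic statement: a few layers at a time control the whole model.

**Theorem 1.** *Let $\|x\|\le1$ and $\|W_l\|\le1$ for all $l$, and let $(x,y)$ be $k$-flat for $W$. Then $yf_{W+\Delta}(x)\ge\frac{3}{4\Lambda}$ for every perturbation $\Delta$ of all $L$ layers with*
$$\max_l\|\Delta_l\|\le\frac{\rho}{8L^{3/2}}\,\Lambda^{-1/(k+1)} .$$

Our main result is the following.

**Theorem 2.** *Fix integers $k,j\ge0$ and $t\ge1$. Under Assumption 1, with probability at least $1-\delta$, every $W\in\mathcal W(L,r)$ satisfies*
$$\operatorname{err}_j(W)\le4\widehat R_k(W)+\frac{Q^{Ct}\,\Lambda^{\frac{2+8/t}{k+j+1}}\,\log^2(2n\Lambda)+12\log(2/\delta)}{n}.\tag{1}$$

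The proofs of all four theorems are in the Appendix.

**Remark 1.** (The Root Law) Take $j=0$, write $\lambda=\Lambda^{1/(k+1)}$, and choose $t=\lceil\sqrt{\log\lambda/\log Q}\,\rceil$. Up to logarithms, the complexity term in (1) is
$$\lambda^2\cdot Q^{C}\exp\big(C\sqrt{\log Q\,\log\lambda}\big).$$
This equals $\Lambda^{(2+o(1))/(k+1)}$ whenever $\log Q=o(\log\lambda)$. An example is fixed $k$, with $\Lambda$ exponential in the depth and $r,1/\rho$ polynomial in it. Once $k+1\ge\log\Lambda/\log Q$, the term is polynomial in $Q$. The bound concerns the test error of the original, unperturbed network.

**Remark 2.** (Mini-Batch Perturbation) Let $\ell\ge0$ be a loss with $\ell(z)\ge1$ for $z<1/\Lambda$. For uniformly drawn batches $I$ of size $B$, the layer-wise SAM objective is
$$\mathcal L_{k,B}(W)=\mathbb E_I\max_{E\in\mathcal E_k}\frac1B\sum_{i\in I}\ell\big(y_if_{W+E}(x_i)\big).$$
Attacking only the first example of the batch shows $\widehat R_k\le B\,\mathcal L_{k,B}$. Hence Theorem 2 also covers perturbations shared by a batch.

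Taking $j=k$ bounds the sample complexity of the best possible learner.

**Corollary 1.** *Suppose that, for each labeling of some $M$ inputs, a network in $\mathcal W(L,r)$ makes all $M$ examples $k$-flat. Then for every $t\ge1$,*
$$M\le Q^{Ct}\Lambda^{\frac{2+8/t}{2k+1}}\log^2(2\Lambda).$$

The largest such $M$ is the VC dimension of the partial concepts that assign $y$ to $x$ when $(x,y)$ is $k$-flat. A partial concept class of VC dimension $M$ has realizable sample complexity $\Theta(M)$ at small constant error and failure probability [2]. The corollary therefore bounds the number of samples needed to learn any distribution on which some network of the class is almost surely $k$-flat.

## 4 Optimality

### 4.1 Impact of the Number of Layers

**Theorem 3.** *Let $k,j\ge0$, $q=k+j+1$ and $d\ge q$. There are parameters*
$$L\le Cq\sqrt d,\qquad\rho\ge2^{-C\sqrt d},\qquad\Lambda=2^{\,q(d/2+C\sqrt d)},$$
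*and $2^d$ inputs in the unit ball, with the following property. For every labeling, some $W\in\mathcal W(L,1)$ makes every positive example $k$-flat and every negative example $j$-flat.*

The network looks up the label in a table $q$ times, in disjoint ranges of layers, and then takes a vote. Each lookup is fragile, but one perturbed layer corrupts at most one of them.

**Tightness of Theorem 2** – Draw $x$ uniformly from these inputs, with true label $+1$. Apply Theorem 3 with the training inputs positive and all other inputs negative. The resulting network has
$$\widehat R_k=0,\qquad\operatorname{err}_j\ge1-n2^{-d}.$$
On the same class $Q=2^{O(\sqrt d)}$. Theorem 2 with $t=\lceil d^{1/4}\rceil$ shows that $2^{d+O(d^{3/4})}$ samples suffice for every distribution. The threshold is therefore
$$n=2^{d(1+o(1))}=\Lambda^{(2+o(1))/(k+j+1)},$$
uniformly over $k+j<d$. Theorem 3 with $j=k$ matches Corollary 1 in the same way. Appendix A.3 shows that these networks also attain the exponent of Theorem 1.

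### 4.2 Adaptive Layer Selection

In the definition of $k$-flatness, the perturbed layers may depend on the example. The next result shows that this is essential.

**Theorem 4.** *Let $d\ge L\ge3$ and $J=\lfloor(L-1)/2\rfloor$. There are $\rho\ge d^{-CL}$, $\Lambda=2^{d/2}d^{CL}$, and $J$ disjoint groups of $2^d$ inputs in the unit ball, with the following property. For every labeling, some $W\in\mathcal W(L,1)$ satisfies*
$$yf_{W+E}(x)\ge1/\Lambda$$
*for every group $g$, every example $(x,y)$ of that group, and every $E\in\mathcal E_L$ with $E_{2g-1}=E_{2g}=0$.*

Fix $L$ and let $d\to\infty$. Then $2^d=\Lambda^{2-o(1)}$ and $Q=\Lambda^{o(1)}$.

**Fixed Layers** – A fixed set of fewer than $J$ layers misses some pair $\{2g-1,2g\}$. Group $g$ is then shattered by networks that are flat in that set. Every learner needs $\Lambda^{2-o(1)}$ samples under this flatness assumption. The same holds for the $L-2$ layers outside any one pair. On the same class, one adaptively chosen layer gives $\Lambda^{1+o(1)}$ by Theorem 2.

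**Random and Delayed Selection** – Let a rule choose $k$ layers before the current example is drawn from the training set. It may use randomness, the weights, the training set and earlier batches.

Take the uniform distribution on all groups with label $+1$, and let $n=2^{d-1}$. Apply Theorem 4 with exactly the training inputs positive. The test error is at least $1/2$. With probability tending to one, each group holds at most a $2/J$ fraction of the sample. Any $k$ layers then threaten at most a $2k/J$ fraction of the training examples. For $J>16k$, inequality (1) with $j=0$ and this training loss therefore requires a complexity term $\Lambda^{2-o(1)}$.

Algorithm 1 of [15] ranks layers by the gradients of the previous iteration, so it is a rule of this kind when batches are independent. The worst-case guarantee needs the layers to be chosen for the current batch.

### 4.3 Comparative Study

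The table gives the exponent of $\Lambda$ in the sample complexity, for fixed $k,j$ and $Q=\Lambda^{o(1)}$.

| Requirement | Exponent | Source |
|---|---|---|
| Output margin only | $2$ | [5, 20], with additional size or norm factors |
| $k$ layers chosen without seeing the example | $2$ | Theorems 2, 4 |
| $k$-flat training examples | $2/(k+1)$ | Theorems 2, 3 |
| The same, predicting only on $j$-stable inputs | $2/(k+j+1)$ | Theorems 2, 3 |
| $k$-flat distribution, optimal learner | $2/(2k+1)$ | Corollary 1, Theorem 3 |
| All layers at once | $0$ | [24], with additional size or norm factors |

## 5 Conclusion

We determined the statistical value of perturbing $k$ layers at a time. It takes the $(k+1)$-th root of the norm product, provided that the layers adapt to the example. The first few layers therefore deliver most of the reduction in the exponent.

The results concern the exact robust objective for bias-free ReLU networks with binary labels. They do not assert that one gradient ascent step solves the inner maximization, and the constants are not optimized. It remains open whether the subpolynomial factor in Remark 1 can be replaced by a polynomial in $Q$ and $\log\Lambda$.

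## A Appendix

### A.1 Proof of Theorem 1

Set $\beta=\rho/(4\sqrt L)\le1/4$. A *trajectory of $W$ with defects $\xi_l$* is a sequence
$$\tilde h_0=x,\qquad\tilde z_l=W_l\tilde h_{l-1}+\xi_l,\qquad\tilde h_l=\sigma_l(\tilde z_l).$$
Its *envelope* is defined by $e_0=\|x\|$ and $e_l=\max\{\|\tilde h_l\|,\beta e_{l-1}\}$. The first lemma replaces small defects in all layers by a perturbation of $k$ layers.

**Lemma A.1.** *Let $\|W_l\|\le1$ for all $l$, and let $x$ be $k$-stable for $W$. Let $\theta\in(0,1]$, $0\le\eta\le\beta\theta/(2L)$ and $0\le s<L$. Suppose that $\|\xi_l\|\le\eta e_{l-1}$ for all $l$, and that $\xi_l=0$ for $l\le s$. Then some $E\in\mathcal E_k$ satisfies one of the following.*

*(a) $f_{W+E}(x)=\tilde h_L$.*

*(b) For some $s\le s'<L$, the state of $W+E$ at layer $s'$ is $\tilde h_{s'}$, we have $E_l=0$ for $l>s'$, and $e_{s'}\le\theta^ke_s$.*

*In both cases,*
$$|f_{W+E}(x)-\tilde h_L|\le2L\eta\,\theta^ke_s.\tag{2}$$

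*Proof.* If $x=0$, then (a) holds with $E=0$. Otherwise all $e_l$ are positive. Since $e_l\le(1+\eta)e_{l-1}$, we have $e_l\le2e_a$ whenever $l\ge a$.

Write $z_l,h_l$ for the pre-activations and states of $W+E$. If $h_a=\tilde h_a$ and $E$ vanishes above layer $a$, then all later layers are 1-Lipschitz. Hence for $l>a$,
$$\|h_l-\tilde h_l\|\le\|z_l-\tilde z_l\|\le\sum_{a<p\le l}\|\xi_p\|\le2L\eta e_a.\tag{3}$$
Thus (b) implies (2). If $k=0$, then (b) holds with $E=0$ and $s'=s$. Assume $k\ge1$.

We use two facts. First, the rank-one matrix $E_l=\zeta h_{l-1}^\top/\|h_{l-1}\|^2$ shifts $z_l$ by $\zeta$. It has Frobenius norm at most $\rho/\sqrt L$ if $\|\zeta\|\le4\beta\|h_{l-1}\|$. At most $k$ such matrices, in distinct layers, form an element of $\mathcal E_k$. Second, $\sigma_l(\tilde z_l-\tilde h_l)=0$, and a zero state gives a zero output.

Say that layer $l$ *collapses* if $\|\tilde h_l\|<\beta e_{l-1}$. Before the first collapse, $e_l=\|\tilde h_l\|$. No layer $l\le s$ collapses: at the first such layer, the shift $\zeta=-\tilde h_l$ would be admissible and would give output zero, contradicting stability.

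We now build $E$ in rounds. After $i$ rounds we have an index $s\le a<L$ such that:

- $E$ consists of at most $i$ admissible shifts, all in layers up to $a$;
- $h_a=\tilde h_a$ and $e_a\le\theta^ie_s$;
- no layer up to $a$ collapses.

This holds for $i=0$ with $a=s$. If it holds for $i=k$, we have (b).

For $i<k$, let $l>a$ be the first layer that collapses, or satisfies $e_l\le\theta e_a$, or equals $L$. Then $\|\tilde h_{l-1}\|=e_{l-1}\ge\theta e_a$. By (3) and the bound on $\eta$, both $\|h_{l-1}-\tilde h_{l-1}\|$ and $\|z_l-\tilde z_l\|$ are at most $\beta e_{l-1}$. Hence $\|h_{l-1}\|\ge e_{l-1}/2$, and every shift of norm at most $2\beta e_{l-1}$ is admissible.

If $l$ collapsed, we could move $z_l$ to $\tilde z_l-\tilde h_l$. This would give output zero with at most $i+1\le k$ perturbed layers, contradicting stability. So $l$ does not collapse, and we move $z_l$ to $\tilde z_l$. If $l=L$, we have (a). Otherwise $e_l\le\theta e_a$, and the invariant holds for $i+1$ with index $l$. ∎

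**Proof of Theorem 1.** The forward pass of $W+\Delta$ is a trajectory of $W$ with defects $\Delta_l\tilde h_{l-1}$. Apply Lemma A.1 with $s=0$, $\theta=\Lambda^{-1/(k+1)}$ and $\eta=\beta\theta/(2L)=\rho\theta/(8L^{3/2})$. It gives $E\in\mathcal E_k$ with
$$|f_{W+E}(x)-f_{W+\Delta}(x)|\le\beta\theta^{k+1}\le\frac1{4\Lambda}.$$
Since $yf_{W+E}(x)\ge1/\Lambda$, the claim follows. ∎

### A.2 Proof of Theorem 2 and Corollary 1

The widths are unbounded, so we cannot cover the weight matrices themselves. We instead compare networks through a few coordinates of each layer. Set
$$\theta=\Lambda^{-\frac1{k+j+1}},\qquad\epsilon=\frac{\beta^2\theta}{32L},\qquad D=\Big\lceil\frac{4r^2}{\beta^2}\Big(\frac{16}{\epsilon}\Big)^{2/t}\Big\rceil,\qquad\nu=\frac r{\sqrt D}.$$
Then $\nu\le\beta/2$ and $(\nu/\beta)^t\le\epsilon/16$.

For $l<L$, let the $D$ rows of $P_l$ be the leading right singular vectors of $W_l$, padded with zero rows if necessary. Put $A_l=W_lP_l^\top$ and $N_l=W_l-A_lP_l$. Then
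$$\|P_l\|\le1,\qquad\|A_l\|\le1,\qquad\|N_l\|\le\nu,\qquad\|A_l\|_F^2+\|N_l\|_F^2\le r^2.$$
For the last layer put $P_L=W_L$, $A_L=1$ and $N_L=0$.

Consider a sequence $u=(u_0,\dots,u_L)$ with $u_0=x$, $u_l\in\mathbb R^D$ for $0<l<L$, and $u_L\in\mathbb R$. It drives the network through
$$h^W_0[u]=u_0,\qquad h^W_l[u]=\sigma_l\big(A_lu_l+N_lh^W_{l-1}[u]\big),\qquad g^W_l[u]=P_lh^W_{l-1}[u].$$
The vector $g^W_l[u]$ depends only on $u_0,\dots,u_{l-1}$, and $h_L^W[u]=u_L$. Moreover, $h^W[u]$ is a trajectory of $W$ with defects
$$\xi_l=A_l\big(u_l-g^W_l[u]\big).\tag{4}$$
Denote its envelope by $e^W_l$. Let $\omega_0=\|x\|$ and $\omega_l=\max\{\|u_l\|,\beta\omega_{l-1}\}$. Since $\nu\le\beta/2$, induction gives
$$\|h_l^W[u]\|\le e^W_l\le2\omega_l.\tag{5}$$

Two networks $W,W'$, possibly of different widths, are **close at $x$** if
$$\|g_l^W[u]-g_l^{W'}[u]\|\le\epsilon\,\omega_{l-1}\qquad\text{for all $l$ and all $u$ with $u_0=x$}.$$

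**Lemma A.2.** *Let $W,W'$ be close at $x$. If $(x,y)$ is $k$-flat for $W$ and $x$ is $j$-stable for $W'$, then $yf_{W'}(x)>0$.*

*Proof.* Call $u$ *mixed* if $u_0=x$ and each later $u_l$ equals $g_l^W[u]$ or $g_l^{W'}[u]$. For mixed $u$ and either network, $\|u_l-g_l[u]\|\le\epsilon\omega_{l-1}$.

We claim that $\omega_l\le(2/\beta)e_l$ for the envelope of either network. This holds at $l=0$. If it holds at $l-1$, then
$$\|u_l\|\le e_{l-1}+\epsilon\omega_{l-1}\le2e_{l-1},\qquad\beta\omega_{l-1}\le2e_{l-1}.$$
Since $e_{l-1}\le e_l/\beta$, it holds at $l$. By (4) and (5), every mixed sequence therefore satisfies
$$\|\xi_l\|\le\eta e_{l-1}\ \text{ for both networks},\qquad e_l^W\le\frac4\beta e_l^{W'},\qquad\text{where }\eta=\frac{2\epsilon}\beta=\frac{\beta\theta}{16L}.\tag{6}$$

It suffices to find $E'\in\mathcal E_j$ with $yf_{W'+E'}(x)>0$, because $x$ is $j$-stable for $W'$.

*First, $W'$ follows $W$.* Define $u$ recursively by $u_l=g_l^W[u]$. By (4), $h^W[u]$ is the true forward pass, so $u_L=f_W(x)$. Apply Lemma A.1 to $W'$ and $h^{W'}[u]$, with starting index $0$ and budget $j$. Let $E'$ be the resulting perturbation. In case (a), $f_{W'+E'}(x)=f_W(x)$ and we are done. In case (b), we obtain $s<L$ such that $W'+E'$ has state $h_s^{W'}[u]$, $E'$ vanishes above $s$, and $e_s^{W'}\le\theta^j$.

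*Then $W$ follows $W'$.* Define a mixed sequence $u'$ by $u'_l=u_l$ for $l\le s$ and $u'_l=g_l^{W'}[u']$ for $l>s$. States and envelopes up to layer $s$ are unchanged. The trajectory $h^{W'}[u']$ has no defects above $s$, so $u'_L=f_{W'+E'}(x)$. The trajectory $h^W[u']$ has no defects up to $s$, and it ends at the same value $u'_L$. By (6), $e_s^W\le(4/\beta)\theta^j$.

Lemma A.1, with starting index $s$ and budget $k$, now gives $E\in\mathcal E_k$ with
$$|f_{W+E}(x)-f_{W'+E'}(x)|\le2L\eta\,\theta^k\cdot\frac4\beta\,\theta^j=\frac{\theta^{k+j+1}}2=\frac1{2\Lambda}.$$
Since $yf_{W+E}(x)\ge1/\Lambda$, we conclude that $yf_{W'+E'}(x)>0$. ∎

We next count the networks up to closeness. We use the following covering theorem ([1]; see also [3, Theorem 12.8]). Let $0<\alpha\le1$. If a class of $[-2,2]$-valued functions has fat-shattering dimension at most $F\ge1$ at scale $\alpha/4$, then on any finite set $V$ it has an $\ell_\infty$ cover of radius $\alpha$ with logarithmic size at most $CF\log^2(2|V|/\alpha)$.

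**Lemma A.3.** *For any set of at most $2n$ inputs, $\mathcal W(L,r)$ can be partitioned into at most $K$ cells, such that two networks in the same cell are close at all these inputs, where*
$$\log K\le Q^{Ct}\theta^{-2-8/t}\log^2(2n\Lambda).$$

*Proof.* *Step 1: only $t$ layers matter.* For $l>t$, define $\bar g_l^W$ as $g_l^W$, but with the state $h^W_{l-t-1}[u]$ replaced by zero. For $l\le t$, put $\bar g_l^W=g_l^W$. Each driven layer contracts differences of states by $\nu$. So for $l>t$, (5) gives
$$\|g_l^W[u]-\bar g_l^W[u]\|\le2\nu^t\omega_{l-t-1}\le2(\nu/\beta)^t\omega_{l-1}\le\tfrac\epsilon8\,\omega_{l-1}.\tag{7}$$

The function $\bar g_l^W$ depends only on $v=(u_p)_{\max(0,l-t)\le p<l}$, which has at most $t$ blocks. Let $|v|$ be the largest norm of a block. Then $|v|\le\beta^{-t}\omega_{l-1}$. The function $\bar g_l^W$ is positively homogeneous in $v$. It is 2-Lipschitz with respect to $|\cdot|$, because $\nu\le1/2$. Let $\mathcal G_l$ be the class of all its coordinates, over all $W$, restricted to $|v|\le1$. These functions take values in $[-2,2]$.

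*Step 2: fat-shattering dimension.* Fix points $v^1,\dots,v^M$ with $|v^i|\le1$, and let $\varsigma_i$ be independent random signs. For the states $h_p$ in the computation of $\bar g_l^W$, put
$$R_p=\mathbb E\sup_W\Big\|\sum_i\varsigma_ih_p(v^i)\Big\|.$$
The initial state is $0$ or $u_0$, so its value is at most $\sqrt M$. Each later state is $\sigma([A_p\ N_p]z)$ with $z=(u_p,h_{p-1})$, and this matrix has Frobenius norm at most $r$. Homogeneity, applied row by row, and the contraction inequality [11, Theorem 4.12] give
$$R_p\le r\,\mathbb E\sup_{W,\ \|w\|\le1}\Big|\sum_i\varsigma_i\sigma(w^\top z^i)\Big|\le2r\,\mathbb E\sup_W\Big\|\sum_i\varsigma_iz^i\Big\|\le2r\big(\sqrt M+R_{p-1}\big).$$
Hence $R_{l-1}\le(4r)^t\sqrt M$. The rows of $P_l$ have norm at most one. So if $\mathcal G_l$ shatters the $M$ points at scale $\alpha/4$, then $M\alpha/4\le(4r)^t\sqrt M$. We may therefore take $F=16(4r)^{2t}/\alpha^2$.

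*Step 3: covering.* Put $\alpha=\epsilon\beta^t/(12\sqrt D)$. Consider the set of $v$ with $|v|\le1$ whose block $u_0$, if present, is a multiple of one of the given inputs. It has an $\alpha$-net $V$ with $|V|\le2n(3/\alpha)^{tD}$.

Cover $\mathcal G_l$ on $V$ at radius $\alpha$. Assign a center to each of the at most $LD$ coordinate functions of a network. A cell consists of the networks with the same assignments.

Within a cell, corresponding coordinates differ by at most $2\alpha$ on $V$. By the Lipschitz bound, they differ by at most $6\alpha$ on the whole set. Homogeneity then gives
$$\|\bar g_l^W[u]-\bar g_l^{W'}[u]\|\le6\alpha\sqrt D\,\beta^{-t}\omega_{l-1}=\tfrac\epsilon2\,\omega_{l-1}.$$
Together with (7), this proves closeness. The covering theorem gives
$$\log K\le CLDF\log^2(2|V|/\alpha)\le CLt^2D^4(4r/\beta)^{2t}\epsilon^{-2}\log^2(6n/\alpha).$$
Finally, $1/\beta\le Q^C$, $1/\epsilon\le Q^C/\theta$ and $D\le Q^C\theta^{-2/t}$. Also $\log(1/\alpha)\le Ct\log Q+2\log\Lambda$. Substitution proves the lemma. ∎

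**Proof of Theorem 2.** Put $\mu=12\log(2K/\delta)/n$, so that $n\mu\ge8$. Let $\pi$ be the probability that some $W$ has $\operatorname{err}_j(W)>4\widehat R_k(W)+\mu$.

Draw an independent second sample of size $n$. By Chebyshev's inequality, such a $W$ makes at least $n\operatorname{err}_j(W)/2$ mistakes on $j$-stable inputs of that sample, with conditional probability at least $1/2$.

Take a partition from Lemma A.3 that depends only on the unordered set of all $2n$ inputs. For each cell, mark an example if its input is $j$-stable and misclassified for some network of the cell. By Lemma A.2, a marked example is not $k$-flat for any network of that cell. Let $S$ and $G$ be the numbers of marked examples in the first and second samples. With probability at least $\pi/2$, some cell has
$$G>2S+n\mu/2,\qquad\text{and hence}\qquad G-S>\max\{(G+S)/3,\ n\mu/2\}.$$

Now swap the $i$-th examples of the two samples with probability $1/2$, independently over $i$. This preserves the joint law, the partition and $G+S$. For a fixed cell, $G-S$ becomes a sum of at most $G+S$ independent signs. By Hoeffding's inequality, the last event has probability at most $e^{-n\mu/12}$. Therefore $\pi\le2Ke^{-n\mu/12}=\delta$. The bound on $\log K$ gives (1). ∎

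**Proof of Corollary 1.** Take $j=k$ and apply Lemma A.3 to the $M$ inputs. By Lemma A.2, networks that realize different labelings lie in different cells. Hence
$$M\log2\le Q^{Ct}\theta^{-2-8/t}\log^2(2M\Lambda).$$
Solving for $M$ and enlarging $C$ gives the claim. ∎

### A.3 Proof of Theorem 3

Both lower bounds use a two-layer table that tolerates errors in its address.

**Lemma A.4.** *For every $\phi:\{0,1\}^d\to[-1,1]$ there are a matrix $U$ and a vector $w$, with $\|U\|_F\le3d^{3/2}$ and $\|w\|\le6\sqrt d$, such that*
$$w^\top\sigma\big(U(c,b')\big)=2^{-d/2}c\,\phi(b)$$
*whenever $b\in\{0,1\}^d$ and $\|(c,b')-(1,b)\|_\infty\le\frac1{10d}$. The left-hand side is zero whenever $c=0$.*

*Proof.* Expand $\phi(b)=\sum_S\hat\phi(S)(-1)^{\sum_{i\in S}b_i}$. By Parseval's identity [21], $\sum_S\hat\phi(S)^2\le1$. Define
$$\psi(c,z)=\sigma(c)+4\sum_{i=1}^d(-1)^i\Big[\sigma\big(z-(i-\tfrac34)c\big)-\sigma\big(z-(i-\tfrac14)c\big)\Big].$$
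Then $\psi(0,z)=0$. If $c>0$ and $|z-mc|\le c/4$ for an integer $0\le m\le d$, then $\psi(c,z)=(-1)^mc$.

Put $z_S=\sum_{i\in S}b'_i$ and $m=\sum_{i\in S}b_i$. Under the hypothesis, $|z_S-mc|\le1/5\le c/4$. Hence $\sum_S\hat\phi(S)2^{-d/2}\psi(c,z_S)$ is the required function.

Place the factor $2^{-d/2}$ in $U$ and the remaining coefficients in $w$. This gives $\|U\|_F^2\le(2d+1)(d+d^2)\le6d^3$ and $\|w\|^2\le1+32d$. ∎

**Proof of Theorem 3.** We build an unnormalized network and rescale it at the end. Index the inputs by $b\in\{0,1\}^d$, and let $\phi$ be the indicator of the positive ones. Put $T=\lceil\sqrt d\,\rceil$ and $\kappa=2^{d/(2T)}$.

*Construction.* The input consists of the registers $(c,b,a)=(1,b,0)$. Every hidden layer copies each register through a ReLU unit of weight one. There are $q$ consecutive stages, each with $T+3$ layers.

1. Two layers compute $v_0=\sigma\big(w^\top\sigma(U(c,b))\big)$, using Lemma A.4.
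2. For $i=1,\dots,T$, one layer computes the two units $\sigma(\kappa v_{i-1})$ and $\sigma(\kappa v_{i-1}-c)$. Their difference $v_i$ is $\kappa v_{i-1}$ clipped to $[0,c]$.
3. One layer adds the vote $v_T$ to the pre-activation of register $a$.

The output layer returns $a-(j+\frac12)c$. Thus $L=q(T+3)+1$.

*Effect of defects.* Put $\tau=1/(24d^2)$. Suppose that at most $q-1$ layers have defects, each of norm at most $\tau$. The registers $c$ and $b_i$ then stay within $q\tau\le1/(10d)$ of their initial values.

In a stage without defects, Lemma A.4 and $\kappa^T=2^{d/2}$ give $v_T=c\,\phi(b)$. This is within $q\tau$ of $\phi(b)$. In any stage, clipping gives $v_i\in[-2\tau,\,1+(q+2)\tau]$ for $i\ge1$. So every vote is within $3q\tau$ of a number $\bar v\in[0,1]$, where $\bar v=\phi(b)$ in each stage without defects.

The ReLU is 1-Lipschitz and fixes nonnegative numbers. The final value of $a$ is therefore within $3q^2\tau+q\tau$ of the sum $\sum\bar v$ over the stages. The output differs from $\sum\bar v-j-\frac12$ by at most $6q^2\tau\le1/4$.

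For a positive input with at most $k$ defects, at least $q-k=j+1$ stages are intact. The output is then at least $1/4$. For a negative input with at most $j$ defects, $\sum\bar v\le j$, and the output is at most $-1/4$.

*From defects to weight perturbations.* Under such defects, every state has norm at most $H=C\kappa d^3$. Indeed, the registers have norm $O(d)$, the table features have norm $O(d^2)$, and $v_0=O(d^{5/2})$. The first amplifying layer multiplies $v_0$ by $\kappa$, and the later amplifying units are $O(\kappa)$ by clipping. By induction over the layers, perturbing at most $q-1$ matrices by norm at most $\tau/H$ each produces defects of norm at most $\tau$.

*Normalization.* Let $F_l\ge1$ be the Frobenius norm of layer $l$. An amplifying layer has $F_l^2\le4\kappa^2+d+3\le C\kappa^2$, because $\kappa^2\ge2^{\sqrt d/2}$. Every other layer has $F_l\le Cd^{3/2}$. The product over one stage is therefore at most
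$$(Cd^{3/2})^3(C\kappa)^T=2^{d/2+O(\sqrt d)}.$$

Divide layer $l$ by $F_l$ and the inputs by $\sqrt{d+1}$. The network now lies in $\mathcal W(L,1)$. Since $\kappa\le2^{\sqrt d/2}$, the claim holds with
$$\rho=\frac{\tau}{H\max_lF_l}\ge2^{-C\sqrt d}$$
and with any $\Lambda\ge4\sqrt{d+1}\prod_lF_l$. The stated value of $\Lambda$ is large enough. ∎

**Tightness of Theorem 1.** Take $j=0$. In each of the $k+1$ stages, give the unit $v_0$ an additional weight $-2^{-d/2}$ from register $c$. All votes become zero, so every positive example is misclassified. After normalization, each changed matrix has moved by at most
$$2^{-d/2}=\Lambda^{-(1-o(1))/(k+1)}.$$

### A.4 Proof of Theorem 4

*Construction.* The registers are $c_1,\dots,c_J$, $b_1,\dots,b_d$, $a_+$ and $a_-$. An input of group $g$ has $c_g=1$, an address $b\in\{0,1\}^d$, and all other registers zero. Let $\phi_g(b)\in\{\pm1\}$ be its label, and let $U_g,w_g$ be the corresponding table from Lemma A.4.

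Every hidden layer copies the registers, with the following additions for each $g$.

- Layer $2g-1$ computes the features $\sigma(U_g(c_g,b))$. It also subtracts $c_g$ from the pre-activations of $a_+$ and $a_-$.
- Layer $2g$ adds the table output to the pre-activation of $a_+$ and subtracts it from that of $a_-$. It also subtracts $2c_g$ from the pre-activations of all $c$ and $b$ registers.

The output is $a_+-a_-$. Every layer has Frobenius norm at most $F=Cd^{3/2}$.

If $c_g=0$, the pair of layers $2g-1,2g$ leaves the registers unchanged. Suppose instead that the registers entering this pair are within $1/(10d)$ of an input of group $g$ in every coordinate. The pair then erases all $c$ and $b$ registers and leaves
$$a_\pm=\sigma\big(\pm2^{-d/2}c_g\,\phi_g(b)\big),\tag{8}$$
where $c_g\ge0.9$ is the entering value.

*Robustness.* Put $\rho=1/(40Ld^2F^L)$, and perturb each layer outside pair $g$ by norm at most $F\rho$. If the perturbed and unperturbed networks start from the same state $h$ at some layer, their later states differ by at most
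$$\big((1+\rho)^L-1\big)F^L\|h\|\le\frac{\|h\|}{20d^2}.\tag{9}$$

An input has norm at most $2d$. By (9), an input of group $g$ reaches its pair with error at most $1/(10d)$. The pair is unperturbed, so it produces the state (8), which has norm $2^{-d/2}c_g$. From this state, the unperturbed network outputs $2^{-d/2}c_g\,\phi_g(b)$. A second application of (9) shows that the perturbed margin is at least $2^{-d/2}/2$.

Divide every layer by $F$ and the inputs by $\sqrt{d+1}$. The claim then holds with this $\rho\ge d^{-CL}$ and with any $\Lambda\ge2\sqrt{d+1}\,F^L2^{d/2}$, in particular with $\Lambda=2^{d/2}d^{CL}$. ∎
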